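# The Graphs on Which the Eigenvector Method Attains the Asymptotic Minimax Rate in the BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Items of unknown qualities $w_1,\dots,w_n$ are compared $k$ times along each edge of a connected graph, according to the Bradley-Terry-Luce model. Hendrickx, Olshevsky and Saligrama found the minimax rate of the squared sine error as $k\to\infty$, up to absolute constants. They conjectured that the eigenvector method, also called Rank Centrality, matches or nearly matches it.

In the same regime, we determine for every graph the factor by which this method misses the rate in the worst case over $w$. The factor is $1$ on trees. It is $\Theta(\alpha)$ on complete multipartite graphs that are not trees, where $\alpha$ is the size of the largest part. It is infinite on all other graphs. When the qualities differ by a ratio of at most $b$, its supremum over graphs is exactly $(b+1)^2/(4b)$.

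Redesigning the Markov chain locally does not remove the loss. Among consistent chains that move along edges with positive, smooth rates, no fixed rule of bounded radius improves this constant. A rule of bounded radius tailored to the graph still loses $\Omega(\sqrt b)$ in the worst case.

## 1. Introduction

A popular way to turn pairwise comparisons into scores is to run a random walk that tends to move from losers to winners, and to report its stationary distribution. The method is simple, and in experiments it is often hard to distinguish from statistically optimal procedures. We ask when that agreement can be guaranteed.

We work in the Bradley-Terry-Luce (BTL) model (Bradley & Terry, 1952). Item $i$ has a weight $w_i>0$ and beats item $j$ with probability $p_{ij}=w_i/(w_i+w_j)$. The endpoints of each edge of a connected graph $G=(\{1,\dots,n\},E)$, with $n\ge2$, are compared $k$ times, and all outcomes are independent. Let $F_{ij}$ be the fraction of its comparisons with $j$ that $i$ wins. We call $\max_{i,j}w_i/w_j$ the *imbalance* of $w$. Only the direction of $w$ is identifiable, so an estimate $\hat W$ is judged by $\sin^2(\hat W,w)$.

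The *eigenvector method* returns the stationary distribution of the chain that jumps from $i$ to each neighbor $j$ at rate $F_{ji}$. The usual discrete-time version gives the same output.

### 1.1. Previous work

Negahban *et al.* (2017) bounded the error of the eigenvector method in terms of a spectral gap, the degrees and the imbalance. Agarwal *et al.* (2018) sharpened these bounds. Hendrickx *et al.* (2019) showed that electrical resistance governs the best possible error for large $k$.

Our starting point is (Hendrickx *et al.*, 2020). That paper finds the local minimax rate for each $G$ and $w$, with constants that depend on neither, and attains it by a weighted least squares method (WLSM). Its simulations on grids and random graphs separate the WLSM from the eigenvector method by only a few percent. The authors therefore conjecture that the eigenvector method also has the minimax scaling, or nearly so.

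The sharpest comparisons with optimal estimators concern Erdős-Rényi graphs with bounded imbalance. There the eigenvector method has the optimal order (Chen *et al.*, 2019), but in general not the optimal leading constant (Chen *et al.*, 2022; Gao *et al.*, 2023). Selby (2024) shows asymptotic efficiency in special cases, such as a round robin among equal items.

For irregular graphs, Lee *et al.* (2026) and Yang & Ma (2026) give entrywise bounds that hold up to factors depending on the imbalance. Chen (2023) observes that the method can be unreliable when the imbalance is large, even if neighbors have similar weights. Maystre & Grossglauser (2015) and Fan *et al.* (2026) recover the accuracy of maximum likelihood by rebuilding the chain from a preliminary estimate of the whole vector $w$.

To our knowledge, earlier work neither identifies the graphs on which the conjecture holds nor gives a lower bound against all locally defined chains.

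### 1.2. Our contribution

Set $v_{ij}=(w_i+w_j)^2/(w_iw_j)$, and let $L_V$ be the Laplacian of $G$ with edge weights $1/v_{ij}$. The minimax rate is $\mathcal R_*/k$, where

$$\mathcal R_*=\frac{\mathrm{Tr}\big[(\mathrm{diag}(w)^{-1}L_V\,\mathrm{diag}(w)^{-1})^\dagger\big]}{\|w\|_2^2}.\tag{1}$$

This is the quantity analyzed in the proofs of (Hendrickx *et al.*, 2020). Their theorem statements identify the matrix in Eq. (1) with the Laplacian $L_\gamma$ with edge weights $(w_i+w_j)^{-2}$, but the two generally differ on the diagonal. We use Eq. (1), and we check directly that $kE[\sin^2(\hat W,w)]\to\mathcal R_*$ for the WLSM.

The *inefficiency* of an estimator at $(G,w)$ is

$$\frac{1}{\mathcal R_*}\lim_{k\to\infty}kE[\sin^2(\hat W,w)].$$

All our results concern this limit, taken with $G$ and $w$ fixed. We write $\Lambda(G,w)$ for the inefficiency of the eigenvector method, and $\Lambda(G)=\sup_w\Lambda(G,w)$.

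A graph is *complete multipartite* if its vertices split into parts so that two vertices are adjacent exactly when they lie in different parts.

**Theorem 1.** *Let $G$ be connected, with $n$ vertices and maximum degree $d_{\max}$.*

*(a) If $G$ is a tree, then $\Lambda(G)=1$.*

*(b) If $G$ is complete multipartite, is not a tree, and has largest part of size $\alpha$, then*
$$\alpha/32\le\Lambda(G)\le C\alpha$$
*for an absolute constant $C$.*

*(c) Otherwise $\Lambda(G)=\infty$. For every $b\ge n^2$, some $w$ of imbalance $b$ satisfies*
$$\Lambda(G,w)\ge\frac{\sqrt b}{1280\,d_{\max}^4}.$$

Thus the conjecture holds with an absolute constant on a family of graphs exactly when its members are trees or complete multipartite graphs with parts of bounded size. The next theorem gives the worst-case growth with the imbalance.

**Theorem 2.** *Let $b>1$, and let $w$ range over vectors of imbalance at most $b$.*

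*(a) Over all connected graphs,*
$$\sup_{G,w}\Lambda(G,w)=\frac{(b+1)^2}{4b}.$$

*(b) Over connected graphs on $n$ vertices, the supremum is $\Theta_n\big(b^{\,1-1/\lfloor n/2\rfloor}\big)$, with constants depending only on $n$.*

The upper bound in part (a) is the classical Kantorovich bound for least squares with incorrect weights (Kantorovich, 1948; Watson, 1955). What is new there is that BTL instances approach it in the sine error.

One might hope to avoid the loss by choosing better transition rates. A *rule* on $G$ assigns to each ordered pair of neighbors a rate $Q_{ij}(F)>0$, continuously differentiable in $F\in(0,1)^E$. It outputs the stationary distribution of the resulting chain. Its output is arbitrary when some $F_{ij}$ is $0$ or $1$.

- The rule is *consistent* if, for every positive $w$, its output at $F=p$ is proportional to $w$.
- It has *radius* $r\ge1$ if $Q_{ij}$ uses only the data on the subgraph induced by the vertices within distance $r$ of $i$.
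- A family of such rules, one for each graph, is *uniform* if $Q_{ij}$ is determined by the isomorphism type of that subgraph, with its data and with $i,j$ marked.

The eigenvector method is uniform of radius one. Reweighting edges by degrees or by empirical variances also gives uniform rules. Dividing the output by a locally computed factor $h_i$, as in (Agarwal *et al.*, 2018), amounts to using the rates $h_iQ_{ij}$. Positive edge weights optimized over the whole graph, in the spirit of (Lee *et al.*, 2026), give a rule of radius one that need not be uniform.

**Theorem 3.** *Fix $r\ge1$.*

*(a) For every uniform consistent rule of radius $r$, and all $b>1$ and $\epsilon>0$, there are $G$ and $w$ of imbalance at most $b$ at which the inefficiency exceeds $(b+1)^2/(4b)-\epsilon$.*

*(b) For every $b\ge4$ there is a graph on which every consistent rule of radius $r$, uniform or not, has inefficiency at least $\sqrt b/900$ at some $w$ of imbalance at most $b$.*

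By Theorems 2(a) and 3(a), the original eigenvector method already has the best worst-case inefficiency of any uniform consistent rule, whatever its radius.

### 1.3. Remainder of this paper

Section 2 explains the ideas informally. Section 3 works out the smallest counterexample and poses two questions, and Section 4 concludes. The proofs follow the references.

## 2. Our approach

### 2.1. Two electrical networks

The empirical log-odds $\log(F_{ij}/F_{ji})$ measure $\log w_i-\log w_j$ with variance about $v_{ij}/k$. To compare two distant items, one averages these measurements along a unit flow between them. The best flow is the electrical current for the conductances $1/v_{ij}$, and to first order the WLSM uses it.

The eigenvector method uses the current for the conductances

$$c_{ij}=\frac{w_iw_j}{w_i+w_j}=\frac{w_i+w_j}{v_{ij}}.\tag{2}$$

It therefore favors routes through heavy items, whereas the accurate routes are those along which the weights change gradually.

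The same preference appears in other chains. The conductance of an edge is its stationary flux $w_iQ_{ij}$. If every weight in a large region is multiplied by $b$, the data well inside the region are unchanged, and so are locally computed rates. The conductances there are multiplied by $b$. Theorem 3 exploits this by an indistinguishability argument of the kind used in distributed computing (Linial, 1992).

### 2.2. Main innovation in the proof

The hardest step is the upper bound in Theorem 1(b), because it is false for individual pairs. Consider a triangle with weights $(b,1,1)$ and $b$ large. The eigenvector method sends about half of the current between the light items through the heavy one. The resulting variance is about $b/(2k)$, while the direct edge alone gives $4/k$.

The sine error, however, weights the pair $(i,j)$ by $w_i^2w_j^2$, so badly estimated pairs can be harmless. On complete multipartite graphs we cut the items at a weighted median. Noise at lighter items is controlled by a resistance bound. For noise at heavier items, the symmetry of the Green's matrix lets us charge each contribution to the heavier of two items: the one producing the noise or the one receiving it.

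On every other graph with a cycle, we can arrange for a badly estimated pair to dominate the error.

## 3. An Example and Two Questions

Take a triangle $o,s,u$ and attach a leaf $t$ to $u$. Set

$$w_o=b,\qquad w_s=w_t=\sqrt b,\qquad w_u=1.$$

As $b\to\infty$, the edge $ou$ has $v_{ou}\sim b$, and the other three edges have $v_e\sim\sqrt b$. The optimal current from $t$ to $o$ essentially follows the path $t,u,s,o$, and Eq. (3) below gives $\mathcal R_*\sim4/\sqrt b$.

In Eq. (2), all three edges at $u$ have conductance close to one. The eigenvector method sends half the current through $ou$, and its limiting value of $kE[\sin^2]$ tends to $1/4$. Hence $\Lambda(G,w)\sim\sqrt b/16$. Discarding the comparisons on $ou$ would improve the method by this same unbounded factor.

Theorem 1(c) also covers the grids simulated in (Hendrickx *et al.*, 2020). Those experiments had imbalance at most $20$, where Theorem 2 caps the inefficiency at $441/80$ on every graph. They also used random weights, while ours are arranged adversarially.

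Two questions remain. First, is $\sqrt b$ the right order for rules tailored to the graph? Our results place it between $\sqrt b$ and $b$. Second, how fast does the inefficiency grow with $b$ on a given graph from Theorem 1(c)? The exponent lies between $1/2$ and $1-1/\lfloor n/2\rfloor$, but we have no formula for it.

## 4. Conclusions

For bounded imbalance and large $k$, the eigenvector method is within a constant of the minimax rate on every graph. A constant independent of the weights exists only on trees and complete multipartite graphs. In the worst case, the loss extends to all consistent rules of bounded radius. The lower bounds do not cover chains rebuilt from a global estimate of $w$, and they explain why the known efficient chains of that kind use global information.

## Proof of Theorem 1

### A.1. Notation and linearization

Orient the edges arbitrarily. For positive conductances $c$, let $f^{ij}$ be the unit current from $i$ to $j$, and let $R_c(i,j)$ be the effective resistance. Write $\mathcal E(\phi)=\sum_{ul\in E}c_{ul}(\phi_u-\phi_l)^2$. We use the following standard facts (Lyons & Peres, 2016, Chapters 2 and 3).

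- *Thomson's principle.* $R_c(i,j)$ is the least energy $\sum_ef_e^2/c_e$ of a unit flow from $i$ to $j$, and $f^{ij}$ attains it.
- *Dirichlet's principle.* $R_c(i,j)\ge(\phi_i-\phi_j)^2/\mathcal E(\phi)$ for all nonconstant $\phi$. In particular, $1/R_c(i,j)$ is at most the conductance of any cut separating $i$ from $j$.
- $R_c$ is a metric, and $|f^{ij}_e|\le1$ for every edge.

Set $\mu_i=w_i^2/\|w\|_2^2$. For a symmetric function $g$ of pairs, define

$$\Sigma[g]=\frac1{\|w\|_2^2}\sum_{i<j}w_i^2w_j^2\,g(i,j).$$

The main quantities are

$$\mathrm{Var}_c(i,j)=\sum_ev_e(f_e^{ij})^2,\qquad T(c)=\Sigma[\mathrm{Var}_c].$$

For $c=1/v$, we have $\mathrm{Var}_c=R_c$. We denote this function by $R_*$ and set $T_*=\Sigma[R_*]$. Thomson's principle gives $T(c)\ge T_*$ for all $c$. If the weights at the ends of $e$ have ratio $\rho\ge1$, then $\max(4,\rho)\le v_e\le4\rho$.

For any vertex $o$,

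$$\mu_o\sum_jw_j^2\,\mathrm{Var}_c(o,j)\le T(c)\le\sum_jw_j^2\,\mathrm{Var}_c(o,j).\tag{3}$$

The left inequality keeps only the pairs containing $o$. For the right one, apply $\sum_{i<j}\mu_i\mu_j(x_i-x_j)^2\le\sum_j\mu_jx_j^2$ to $x_j=f_e^{jo}$, for each edge $e$.

**Lemma 4.** *Let $Q_{ij}=a_{ij}(F)F_{ji}$, where $a_{ij}=a_{ji}$ is positive and continuously differentiable. The stationary distribution satisfies*
$$\lim_{k\to\infty}kE[\sin^2(\hat W,w)]=T(c)/\|w\|_2^2,\qquad c_{ij}=w_iQ_{ij}(p).$$
*The WLSM satisfies the same formula with $c=1/v$. Moreover, $\mathcal R_*=T_*/\|w\|_2^2$.*

*Proof.* Put $\Delta_{ij}=\log\hat W_i-\log\hat W_j-\log(F_{ij}/F_{ji})$. The balance equations of the chain are

$$\sum_{j\sim i}a_{ij}(F)\hat W_jF_{ij}\,(e^{\Delta_{ij}}-1)=0.$$

The WLSM, with inverse empirical variances as weights, is defined by $\sum_{j\sim i}F_{ij}F_{ji}\Delta_{ij}=0$. In both cases the normalized solution is continuously differentiable in $F$, and every $\Delta_{ij}$ vanishes at $F=p$.

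Let $\delta$ be the linear term of $\log\hat W$ in $F-p$. The linear term of the log-odds is $\xi_{ij}=v_{ij}(F_{ij}-p_{ij})$. Differentiating either system gives

$$\sum_{j\sim i}c_{ij}(\delta_i-\delta_j-\xi_{ij})=0.$$

With $M$ the incidence matrix and $L_c$ the weighted Laplacian, this reads $L_c\delta=M\,\mathrm{diag}(c)\xi$. Since $f^{ij}=\mathrm{diag}(c)M^TL_c^\dagger(e_i-e_j)$, we get $\delta_i-\delta_j=\sum_ef_e^{ij}\xi_e$. The $\xi_e$ are independent and centered, with variances $v_e/k$.

By Lagrange's identity,

$$\sin^2(\hat W,w)=\sum_{i<j}\mu_i\mu_j(\delta_i-\delta_j)^2+o(\|F-p\|^2).$$

Because $\sin^2\le1$, the remainder is also $O(\|F-p\|^2)$ on all of $[0,1]^E$. As $E\|F-p\|^4=O(k^{-2})$, its expectation is $o(1/k)$. This proves the limits.

Finally, let $D=\mathrm{diag}(w)$, and let $\Pi$ be the projection onto $w^\perp$. Then $(D^{-1}L_VD^{-1})^\dagger=\Pi DL_V^\dagger D\Pi$, and

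$$D\Pi D=\frac1{\|w\|_2^2}\sum_{i<j}w_i^2w_j^2(e_i-e_j)(e_i-e_j)^T.$$

Taking traces gives the last claim. □

Until the proof of Theorem 3, $c$ denotes the conductances in Eq. (2). Thus $\Lambda(G,w)=T(c)/T_*$ and $1/c_{ij}=1/w_i+1/w_j$. Since $v_{ij}c_{ij}=w_i+w_j$,

$$\mathrm{Var}_c(i,j)\le2\Big(\max_uw_u\Big)R_c(i,j).\tag{4}$$

On a tree there is only one unit flow between any two vertices. This proves Theorem 1(a).

### A.2. Graphs with unbounded inefficiency

**Lemma 5.** *Suppose $G$ is connected and is neither a tree nor complete multipartite. Then there are distinct vertices $o,s,u,t$ such that $os$, $ou$ and $ut$ are edges, $t$ is adjacent to neither $o$ nor $s$, and some path from $s$ to $t$ avoids $o$.*

*Proof.* Suppose first that $G$ is 2-connected. Since it is not complete multipartite, the relation "equal or nonadjacent" is not transitive. So there are an edge $xy$ and a third vertex adjacent to neither end. By connectivity, some vertex $t$ has distance exactly two from $\{x,y\}$. Let $t,u,o$ be a shortest path to that set, and let $s$ be its other member. The required path exists because $G-o$ is connected.

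Otherwise, a block containing a cycle also contains a cut vertex $u$ of $G$. Choose a cycle $u,o,s,\dots$ in this block. Choose a neighbor $t$ of $u$ in a component of $G-u$ that misses the cycle. Then $t$ is adjacent to neither $o$ nor $s$. Continuing around the cycle from $s$ to $u$, and then to $t$, avoids $o$. □

*Proof of Theorem 1(c).* Set $w_o=b$ and $w_s=w_t=\sqrt b$, and give all other vertices weight one. Recall that $4\le n\le\sqrt b$, so $\mu_o\ge1/2$.

Follow the edge $os$ and then the path of Lemma 5. Three of these edges have $v_e\le4\sqrt b$, and the rest have $v_e=4$. Hence $R_*(o,s)$ and $R_*(o,t)$ are at most $16\sqrt b$. For any other $j$, a simple path from $o$ gives $R_*(o,j)\le4b+4n\sqrt b\le8b$. By Eq. (3),

$$T_*\le32b^{3/2}+8nb\le40b^{3/2}.$$

Let $\phi\ge0$ be the potential of the unit current from $t$ to $o$ for the conductances $c$, with $\phi_o=0$. Every edge at $t$ or at $u$ has an end of weight one, and so has conductance at most one. Also $c_{ut},c_{uo}\ge1/2$.

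It follows that $\phi_t=R_c(t,o)\ge1/d_{\max}$. Harmonicity at $u$ gives $\phi_u\ge1/(2d_{\max}^2)$. The current on $uo$ is therefore at least $1/(4d_{\max}^2)$. Since $v_{uo}\ge b$, Eq. (3) gives

$$T(c)\ge\tfrac12w_t^2\,\mathrm{Var}_c(o,t)\ge\frac{b^2}{32d_{\max}^4}.$$

Dividing the two bounds completes the proof. □

### A.3. Complete multipartite graphs: the lower bound

Since $\Lambda\ge1$, we may assume $\alpha\ge2$. Let $A$ be a largest part. As $G$ is not a star, there are two vertices $o,u$ outside $A$. Give weight $x$ to $o$, weight one to $A\cup\{u\}$, and weight $1/(2n)$ to the rest. We let $x\to\infty$, so that $\mu_o\to1$.

For $j\in A$, the total conductance at $j$ is at most $2$, and $c_{jo}\ge1/2$. The unit current from $j$ to $o$ thus puts $c_{jo}R_c(j,o)\ge1/4$ on the edge $jo$. By Eq. (3), $T(c)\ge\mu_o\alpha x/16$.

The $\alpha$ disjoint paths from $o$ to $u$ through $A$ give $R_*(o,u)\le x/\alpha+O_n(1)$. Every vertex other than $o$ is joined to $u$ in $G-o$ by a path of resistance $O_n(1)$. Hence

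$$T_*\le(\alpha+2)\big(x/\alpha+O_n(1)\big)\le2x+O_n(1).$$

This proves $\Lambda(G)\ge\alpha/32$.

### A.4. Complete multipartite graphs: the upper bound

Order the vertices so that $w_1\ge\dots\ge w_n$. Define

$$S=\sum_iw_i,\qquad Z=\sum_{i\ge2}w_i^2,\qquad q_i=\sum_{j\sim i}\frac{w_j}{w_i+w_j},$$

$$X_i=\frac{(1-\mu_i)w_i}{q_i},\qquad m_i=(1-\mu_i)w_i^3.$$

The total conductance at $i$ is $d_i=w_iq_i$. We have $\mu_i\le1/2$ for $i\ge2$, while

$$(1-\mu_1)w_1^2=\frac{w_1^2Z}{w_1^2+Z}\ge\tfrac12\min(w_1^2,Z).\tag{5}$$

We will repeatedly use the identity

$$\Sigma[g_i+g_j]=\sum_i(1-\mu_i)w_i^2g_i.\tag{6}$$

Let $B$ be the set of neighbors of vertex $1$, and let $S_1$ be its total weight. Choose a weighted median $y$ of $B$. That is, $y$ is the weight of a vertex of $B$, and each of the sets $\{j\in B:w_j\le y\}$ and $\{j\in B:w_j\ge y\}$ has total weight at least $S_1/2$. Call the first set $U$.

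We begin with two resistance estimates.

**Lemma 6.** *We have*
$$T_*\ge\frac12\sum_iw_iX_i\ge\frac1{2S}\sum_im_i,\qquad\Sigma[R_c]\le12\sum_iX_i.$$

*Proof.* Since $1/v_{ij}\le w_j/(w_i+w_j)$, the cuts around $i$ and $j$ give $R_*(i,j)\ge\frac12(1/q_i+1/q_j)$. Eq. (6) and $q_i\le S/w_i$ now prove the bounds on $T_*$.

For the last bound, it suffices by Eq. (6) to show $R_c(i,j)\le12(1/d_i+1/d_j)$. Assume $w_i\ge w_j$. We build a unit flow from $j$ to $i$ in four pieces.

1. Send $\lambda_u=c_{ju}/d_j$ from $j$ to each neighbor $u$. The energy is $1/d_j$.
2. If $u$ is adjacent to $i$, forward $\lambda_u$ along $ui$. Since $c_{ui}\ge c_{uj}$, the energy is at most $1/d_j$.
3. If $u\ne i$ lies in the part of $i$, send $\lambda_u\kappa_l$ to each neighbor $l$ of $i$, where $\kappa_l=c_{il}/d_i$. Using $c_{ju}\le w_u$ and $c_{il}\le w_l$, the energy is
$$\sum_{u,l}\lambda_u^2\kappa_l^2\Big(\frac1{w_u}+\frac1{w_l}\Big)\le\frac1{d_j}+\frac1{d_i}.$$
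4. Forward the flow of step 3 from each $l$ to $i$. The energy is at most $1/d_i$.

The energy of the sum is at most four times the sum of the energies. Thomson's principle finishes the proof. □

The next lemma controls the light vertices.

**Lemma 7.** *For $0<x\le y$,*
$$\sum_{i\ge2:\,w_i\le x}\frac{w_i}{q_i}\le12\alpha x.$$

*Proof.* Each vertex in the sum has a neighbor at least as heavy as itself. This is vertex $1$ if $i\in B$, and a vertex of $B$ of weight $y$ otherwise. Thus $q_i\ge1/2$.

Suppose $N$ of these vertices have weights in $(x'/2,x']$. If $N\le2\alpha$, they contribute at most $4\alpha x'$. If $N>2\alpha$, each has at least $N/2$ neighbors among them. Then $q_i\ge N/6$, and they contribute at most $6x'$. Now sum over $x'=x,x/2,x/4,\dots$ □

We split the argument according to the size of $S/w_1$.

**Lemma 8.** *If $S\le5\alpha w_1$, then $T(c)\le10^4\alpha T_*$.*

*Proof.* Eq. (4) and Lemma 6 give $T(c)\le24w_1\sum_iX_i$. Let $J=\{i:w_i<w_1/\alpha\}$, which excludes vertex $1$. Outside $J$ we have $w_1X_i\le\alpha w_iX_i$. We will show that

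$$\sum_{i\in J}\frac{w_i}{q_i}\le200\alpha X_1.\tag{7}$$

Then $T(c)\le24\cdot201\,\alpha\sum_iw_iX_i$, and Lemma 6 gives the result.

Put $\tau=\min(w_1^2,Z)/S_1$. From $q_1\le S_1/w_1$ and Eq. (5), we have $\tau\le2X_1$.

First consider $i\in J$ with $w_i\le y$. The median property gives $y\le2Z/S_1$, and the hypothesis gives $w_1/\alpha\le5w_1^2/S_1$. So $\min(y,w_1/\alpha)\le5\tau$. By Lemma 7, these vertices contribute at most $60\alpha\tau$.

Next consider $i\in J$ with $w_i>y$. Then

$$\sum_{j\in U}\frac{w_j}{w_i+w_j}\ge\frac{S_1}{4w_i}.$$

If $i\notin B$, all these terms occur in $q_i$. If $i\in B$, at most $\alpha$ are missing. Each missing term is at most $1/2$, while $q_i\ge1/2$ because $i$ is adjacent to vertex $1$. In both cases $S_1/(4w_i)\le2\alpha q_i$, so $w_i/q_i\le8\alpha w_i^2/S_1$. Also

$$\sum_{i\in J}w_i^2\le\min(Z,Sw_1/\alpha)\le5\tau S_1.$$

These vertices therefore contribute at most $40\alpha\tau$. This proves Eq. (7). □

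In the other case we first need a Poincaré inequality. Set $z_i=\min(w_i/y,1)$, and call a vector $\phi$ *centered* if $\sum_{u\in U}w_u\phi_u=0$.

**Lemma 9.** *If $S>5\alpha w_1$, then every centered $\phi$ satisfies*
$$\sum_iz_i\phi_i^2\le\frac{30}{S}\,\mathcal E(\phi).$$

*Proof.* Define $c_{ij}=w_iw_j/(w_i+w_j)$ for nonadjacent pairs too, and let $\bar{\mathcal E}$ be the energy summed over all pairs. Let $\mathcal E_i$ be the part of $\mathcal E(\phi)$ coming from the edges at $i$.

The hypothesis gives $q_j\ge(S-\alpha w_1)/(2w_1)\ge2\alpha$ for all $j$. Let $i,j$ be nonadjacent, with $w_i\ge w_j$. They have the same neighbors $u$, and $c_{iu}\ge c_{ju}$. Therefore

$$c_{ij}(\phi_i-\phi_j)^2\le2w_j\sum_{u\sim j}\frac{c_{ju}}{d_j}\big[(\phi_i-\phi_u)^2+(\phi_j-\phi_u)^2\big]\le\frac{\mathcal E_i+\mathcal E_j}{\alpha}.$$

Each vertex lies in fewer than $\alpha$ nonadjacent pairs, and $\sum_i\mathcal E_i=2\mathcal E$. Hence $\bar{\mathcal E}\le3\mathcal E$.

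The total weight $S_U$ of $U$ is at least $S_1/2\ge2S/5$. For $u\in U$ we have $z_iw_u\le\min(w_i,w_u)\le2c_{iu}$. By centering and Jensen's inequality,

$$\sum_iz_i\phi_i^2\le\frac1{S_U}\sum_i\sum_{u\in U}z_iw_u(\phi_i-\phi_u)^2\le\frac{4\bar{\mathcal E}(\phi)}{S_U}\le\frac{30}S\,\mathcal E(\phi).\qquad\square$$

**Lemma 10.** *If $S>5\alpha w_1$, then $T(c)\le6\cdot10^4\alpha T_*$.*

*Proof.* Let $\Gamma=\sum\psi\psi^T$, where $\psi$ runs over an $\mathcal E$-orthonormal basis of the centered vectors. Then $\phi=\Gamma(e_i-e_j)$ is the centered potential of the unit current from $i$ to $j$, and $\mathcal E(\phi)=R_c(i,j)$.

By Lemma 9, the symmetric matrix $H_{ui}=\sqrt{z_uz_i}\,\Gamma_{ui}$ has operator norm at most $30/S$. Each of its rows and columns thus has squared norm at most $900/S^2$.

Since $v_{ul}c_{ul}^2=w_uw_l$,

$$\mathrm{Var}_c(i,j)=\sum_{ul\in E}w_uw_l(\phi_u-\phi_l)^2\le S\sum_uw_u\phi_u^2.$$

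If $w_u\le y$, then $w_u=yz_u$. By Lemma 9, these vertices contribute at most $30yR_c(i,j)$. For the others, $z_u=1$ and $\phi_u^2\le2\Gamma_{ui}^2+2\Gamma_{uj}^2$. Lemma 6 and Eq. (6) now give

$$T(c)\le360\,y\sum_iX_i+2S\sum_{u:\,w_u>y}\sum_i(1-\mu_i)\,w_uw_i\max(w_i,y)\,H_{ui}^2.\tag{8}$$

Consider the coefficient of $H_{ui}^2$ inside the double sum. If $i\le u$, it is at most $m_i$. If $i>u\ge2$, it is at most $w_u^3\le2m_u$. If $i>u=1$, it is at most $w_1w_2^2$, which is at most $2m_1$ by Eq. (5). So it never exceeds $m_i+2m_u$. The second term of Eq. (8) is therefore at most

$$2S\cdot\frac{900}{S^2}\cdot3\sum_im_i\le10800\,T_*.$$

For the first term, split the vertices at weight $y$. Lemmas 6 and 7 give $y\sum_iX_i\le2T_*+12\alpha y^2$. Moreover,

$$T_*\ge\frac1{4S}\sum_{j\in B:\,w_j\ge y}w_j^3\ge\frac{y^2S_1}{8S}\ge\frac{y^2}{10}.$$

Altogether $T(c)\le\big(360(2+120\alpha)+10800\big)T_*$, which implies the claim. □

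Lemmas 8 and 10 complete the proof of Theorem 1.

## Proof of Theorem 2

*Part (a).* Fix $i\ne j$, and let $\phi$ be the potential of $f^{ij}$. For $e=ul$, put $\lambda_e=w_u+w_l$ and $g_e=(\phi_u-\phi_l)^2/v_e$. Then

$$\mathrm{Var}_c(i,j)=\sum_e\lambda_e^2g_e,\qquad\phi_i-\phi_j=\sum_e\lambda_eg_e.$$

Dirichlet's principle for the conductances $1/v$ gives $R_*(i,j)\ge(\sum_e\lambda_eg_e)^2/\sum_eg_e$. Drawing an edge with probability proportional to $g_e$, we obtain

$$\frac{\mathrm{Var}_c(i,j)}{R_*(i,j)}\le\frac{E\lambda^2}{(E\lambda)^2}.$$

Rescale so that $\lambda\in[1,b]$, and write $m=E\lambda$. Since $\lambda^2\le(b+1)\lambda-b$, the ratio is at most

$$\frac{b+1}m-\frac b{m^2}\le\frac{(b+1)^2}{4b}.$$

Summing over pairs proves the upper bound. The lower bound is a special case of Theorem 3(a), proved below.

*Part (b), upper bound.* Put $h=\lfloor n/2\rfloor$ and order the weights decreasingly, so that $\mu_1\ge1/n$. Fix $j\ne1$. Choose a simple path from $1$ to $j$ that minimizes the largest ratio $\beta\ge1$ between consecutive weights.

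The edges of ratio at least $\beta$ contain a cut separating $1$ from $j$, so $R_*(1,j)\ge\beta/n^2$. The cut around vertex $1$ gives $R_*(1,2)\ge w_1/(nw_2)$. Eq. (3) and $w_1w_2\ge w_1w_j$ now yield

$$T_*\ge w_j^2g/n^3,\qquad\text{where }g=\max(\beta,w_1/w_j).$$

Close the path into a cyclic sequence by returning from $j$ to $1$. Consecutive weights in this sequence differ by a factor of at most $g$, and every member is within $h$ steps of vertex $1$. Let $w_1/\rho$ be the least weight on the path. Then $\rho\le\min(b,g^h)$, and so $\rho\le g\,b^{1-1/h}$.

Each edge of the path has $1/c_e\le2\rho/w_1$. Eq. (4) gives $\mathrm{Var}_c(1,j)\le4n\rho$. Hence

$$w_j^2\,\mathrm{Var}_c(1,j)\le4n^4b^{1-1/h}\,T_*.$$

Summing over $j$ and applying Eq. (3) proves the bound.

*Part (b), lower bound.* For $n\le3$ it suffices that $\Lambda\ge1$. Otherwise put $g=b^{1/h}$. Take a path $x_0,\dots,x_{2h-1}$, give $x_i$ the weight $g^{|h-i|}$, and add the chord $x_0x_h$. If $n$ is odd, attach a leaf of weight one to $x_h$.

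All weights other than that of $x_0$ are at most $b/g$, and all edges other than the chord have $v_e\le4g$. Thus $T_*\le4n^2g\,(b/g)^2$.

The current from $x_{2h-1}$ to $x_0$ splits at $x_h$. The chord has $1/c_e\le2$, while the other route has resistance at least one. So the chord carries at least $1/3$, and it has $v_e\ge b$. Eq. (3) gives $T(c)\ge(b/g)^2\,b/(9n)$. Therefore $\Lambda(G,w)\ge b^{1-1/h}/(36n^3)$. □

## Proof of Theorem 3

### C.1. Locality forces reversibility

Call a path *long* if it has at least $4r+3$ edges and its interior vertices have degree two in $G$.

**Lemma 11.** *Suppose every edge of $G$ is a bridge or lies on a long path. Then every consistent rule of radius $r$ has the form in Lemma 4. Its inefficiency is thus $T(c)/T_*$, with $c_{ij}=w_iQ_{ij}(p)$.*

*Proof.* Let $J_{ij}(w)=w_iQ_{ij}(p)-w_jQ_{ji}(p)$. By consistency, this flow has zero divergence at every vertex. It therefore vanishes on bridges and has a common value $J(w)$ along any given long path.

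The flow on an edge depends only on the weights within distance $r$ of its ends. A long path has two edges for which these vertex sets are disjoint. So $J(w)$ is a function of each of two disjoint sets of variables, and must be constant. Since $J(2w)=2J(w)$, it is zero.

Now fix any $F\in(0,1)^E$ and any edge $ij$. Every cycle contains a long path, so the vertices within distance $r$ of $\{i,j\}$ induce a tree. Some positive $w$ has $p=F$ on that tree. For this $w$, the equation $J_{ij}(w)=0$ says that $F_{ij}Q_{ij}(F)=F_{ji}Q_{ji}(F)$. Hence $a_{ij}=Q_{ij}/F_{ji}$ is symmetric. □

Both constructions use the following device. To attach a *broom* to a vertex, add a pendant path of $r$ edges and join $K$ leaves to its far end. The leaves are at distance $r+1$ from the original graph. Their number and weights therefore do not enter the neighborhoods used to compute rates on that graph. Currents inside a broom do not depend on the conductances, since all its edges are bridges.

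### C.2. Uniform rules

Join two vertices $s,t$ by $N\ge2$ internally disjoint paths of $\ell$ edges. Attach brooms with $K=\ell^2$ leaves to $s$ and $t$. Give weight $b$ to the interior vertices of $\eta N$ of the paths, and weight one to all other vertices. We let $\ell\to\infty$ with the rule, $b$, $N$ and $\eta$ fixed.

Except at $O(r)$ edges near the ends of each path, the rule sees a path on which every win probability is $1/2$. By uniformity it uses the same rate $\kappa>0$ at all such edges. Their conductance is $\kappa$ on a light path and $b\kappa$ on a heavy one. For large $\ell$, the exceptional edges have positive conductances that do not depend on $\ell$.

The unit current from $s$ to $t$ therefore splits, in the limit, in proportion to the weights of the paths. Each path has $\sum_ev_e=4\ell+O(1)$. Consequently

$$\mathrm{Var}_c(s,t)\sim\frac{4\ell}N\cdot\frac{\eta b^2+1-\eta}{(\eta b+1-\eta)^2},\qquad R_*(s,t)\sim\frac{4\ell}N.$$

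The leaves of each broom have $\mu$-mass $1/2-O(1/\ell)$. Two leaves of the same broom have variance $O(1)$. Two leaves of different brooms have variance $\mathrm{Var}_c(s,t)+O(1)$. Every pair has variance $O(\ell)$, because only $O(\ell)$ edges carry its current. Hence

$$T(c)/\|w\|_2^2=\tfrac14\mathrm{Var}_c(s,t)+O(1),$$

and the same holds for $T_*$ and $R_*$. The inefficiency tends to

$$\frac{\eta b^2+1-\eta}{(\eta b+1-\eta)^2}.$$

At $\eta=1/(b+1)$ this equals $(b+1)^2/(4b)$. Choosing a rational $\eta$ close to that value proves part (a). □

In this example the light paths alone give $\mathrm{Tr}(L_\gamma^\dagger)\le(1+o(1))\,T_*/(1-\eta)$. A loss of order $b$ thus remains if $L_\gamma$ replaces the matrix in Eq. (1).

### C.3. Rules tailored to the graph

Let $N=\lfloor\sqrt b\rfloor$, and fix an odd $\ell\ge\max\{4r+3,\,N(r+b)\}$. Replace each edge of the complete graph on $N$ *branch vertices* by a path of $\ell$ edges. Attach to each branch vertex a broom with $K=Nn_0$ leaves, where $n_0$ is the total number of vertices other than broom leaves. This graph depends only on $r$ and $b$. Fix any consistent rule of radius $r$ on it.

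We will assign a value $x_s\in\{1,b\}$ to each branch vertex $s$. Every non-leaf vertex receives the value of its nearest branch vertex as its weight. The weights of the leaves are chosen last.

By locality, the series conductance of the path from $s$ to $t$ is a function $C_{st}(x_s,x_t)$ of those two values alone. The assignments $(1,1)$ and $(b,b)$ produce the same local data, so

$$C_{st}(b,b)=b\,C_{st}(1,1).$$

**Making one path dominant.** Let $m=\max C_{st}(1,1)$ and $m'=\max C_{st}(1,b)$, both over ordered pairs.

- If $m'\ge\sqrt b\,m$, take $(s,t)$ attaining $m'$. Set $x_t=b$ and all other values to one. The path $st$ has conductance $m'$, and the other paths at $s$ have total conductance at most $Nm\le m'$.
- If $m'<\sqrt b\,m$, take $(s,t)$ attaining $m$. Set $x_s=x_t=b$ and all other values to one. The path $st$ has conductance $bm$, and the other paths at $s$ have total conductance at most $Nm'\le bm$.

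In both cases the shares $P_u=C_{su}/\sum_{l\ne s}C_{sl}$ satisfy $P_t\ge1/2$.

**Finding a badly estimated pair.** Send $P_u$ units directly from $s$ to each other branch vertex $u$. The potential drop is the same along all these paths, so this flow is electrical. By superposition it equals $\sum_uP_uf^{su}$. Convexity and $v_e\ge4$ give

$$\sum_uP_u\,\mathrm{Var}_c(s,u)\ge4\ell\sum_uP_u^2\ge\ell.$$

Choose $u$ with $\mathrm{Var}_c(s,u)\ge\ell$.

**Making that pair dominate the error.** Give weight $b$ to the leaves of the brooms at $s$ and $u$, and weight one to all other leaves. This changes no conductance on the long paths. We have

$$\|w\|_2^2\le2Kb^2+NK+n_0b^2\le4Kb^2.$$

Each of the two heavy sets of leaves thus has $\mu$-mass at least $1/4$. A pair with one leaf in each has variance at least $\ell$. Therefore $T(c)/\|w\|_2^2\ge\ell/16$.

**Bounding the minimax rate.** The weight changes on at most one edge of each long path, so the path has $\sum_ev_e\le4\ell+4b\le8\ell$. The complete graph with unit resistors has effective resistance $2/N$. Hence $R_*\le16\ell/N$ between branch vertices.

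Reaching a leaf adds at most $4r+4b\le4\ell/N$. Every non-leaf vertex is within resistance $16\ell$ of $s$, and these vertices have total $\mu$-mass at most $n_0/(2K)=1/(2N)$. By Eq. (3),

$$\frac{T_*}{\|w\|_2^2}\le\frac{20\ell}N+\frac{8\ell}N.$$

The inefficiency is therefore at least $N/448\ge\sqrt b/900$. This proves part (b). □
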